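# The Structure of Finite-Order Rank Screening Utilities in the Presence of Heterogeneous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gehan-type screening scores a predictor by comparing five subjects at a time through their ranks and censoring indicators. We ask how much of this construction is forced. Call the expectation of a rank kernel valid if it is nonnegative and vanishes whenever the observable failure hazard is free of the predictor, however censoring depends on that predictor. For a continuous predictor and observed times with conditional densities, we prove that a valid utility of any order is a sum of terms that each contain two Gehan comparisons. At order four, only multiples of a squared concordance are valid. At order five, every valid utility is an averaged quadratic form in six Gehan statistics. One of these forms vanishes only when the hazard is free of the predictor, and it gives sure screening under a minimum signal condition. No four-subject rank utility can replace it: we construct models in which an active predictor and arbitrarily many inactive ones have identical four-subject rank distributions.

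**Key words:** Gehan statistic; Heterogeneous censoring; Iterated integral; Rank correlation; Sure screening property; U-statistic.

## 1 Introduction

Marginal screening simplifies an ultrahigh-dimensional regression by scoring each predictor separately and discarding those with low scores (Fan & Lv, 2008). With a censored response, one may reweight by an estimated censoring distribution (Song et al., 2014), but this is simple only when censoring is unrelated to the predictors. Xu et al. (2020) avoided the weights by averaging squared Gehan statistics (Gehan, 1965). Their utility is the expectation of a rank kernel of five subjects, and they suggested that other rank statistics might serve as well. This raises a question. Among utilities that compare a fixed number of subjects through ranks, what choices does heterogeneous censoring leave?

Without censoring, Hoeffding (1948) measured dependence with five observations. For continuous variables, the rank pattern of four observations determines whether they are independent, and that of three does not (Yanagimoto, 1970; Král' & Pikhurko, 2013). Four is also the order of the sign covariance of Bergsma & Dassios (2014), which characterizes independence for all bivariate laws (Grünewald & Huang, 2026). Hàn et al. (2020) studied related questions for words. Under covariate-dependent censoring, omnibus tests were given by McKeague et al. (1995) and Fernández et al. (2023), and cumulative residual processes by Lin et al. (1993). These procedures use smoothing, the time scale or division by the size of the risk set. They do not describe what rank kernels of fixed order can do.

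In this paper we give such a description, for a continuous predictor and times with conditional densities. First, a nonnegative rank utility that vanishes under a common hazard, whatever the censoring, must be built from two Gehan comparisons. This holds at every order. Second, we determine these utilities at order four and reduce those of order five to quadratic forms in six statistics. Third, we show that five subjects suffice to detect every departure from a common hazard and that four do not, even if the kernel may be negative and the censoring rate is small.

Section 2 defines the utilities, and Section 3 gives their structure. Section 4 draws the consequences for screening, and Section 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 Rank Utilities and Gehan Comparisons

Let the survival time $Y$ and the censoring time $C$ be conditionally independent given $Z=(Z_1,\ldots,Z_{p_n})^T$. Write $X=\min(Y,C)$ and $\Delta=I(Y\le C)$, and let $\mathcal M_*$ index the predictors on which the conditional law of $Y$ depends. A marginal utility for $V=Z_k$ is a functional of the law $P$ of $O=(X,\Delta,V)$. We consider the class $\mathcal P$ of laws that satisfy the following condition.

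**Condition 1.** $V$ has a continuous distribution function, and $X$ has a conditional density given $V$.

Every such law arises from survival and censoring times, possibly infinite, that are conditionally independent given $V$ (Tsiatis, 1975). Put
$$N(du,dz)=\mathrm{pr}(X\in du,\Delta=1,V\in dz),\qquad R(u,dz)=\mathrm{pr}(X\ge u,V\in dz).$$
We call $P$ *null* if $N(du,dz)=\lambda(u)\,du\,R(u,dz)$ for some function $\lambda$. The censoring hazard of a null law may depend on $V$ in any way.

Suppose that $Y$ and $C$ are conditionally independent given $V$, that $C\le\tau\le\infty$, and that $\mathrm{pr}(C\ge u\mid V)>0$ for $u<\tau$. Then $N/R$ is the conditional hazard of $Y$ on $(0,\tau)$, so $P$ is null exactly when $\min(Y,\tau)$ is independent of $V$.

The law is also null if $Z_k$ is inactive, is independent of the other predictors and enters the censoring hazard additively. This is the condition of Kong & Slud (1997), and it parallels Condition 3 of Xu et al. (2020). Without some such assumption an inactive predictor need not be null.

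A *rank utility of order $m$* is a functional $U(P)=E\{h(O_1,\ldots,O_m)\}$, where $h$ depends only on the order of the $X_i$, the order of the $V_i$ and the $\Delta_i$. It is *valid* if $U\ge0$ on $\mathcal P$ and $U=0$ at every null law.

The Gehan comparisons of two subjects are collected in the signed measure
$$A(du,dz_1,dz_2)=N(du,dz_1)R(u,dz_2)-N(du,dz_2)R(u,dz_1),\tag{2.1}$$
which vanishes at null laws. Its mass on $\{z_1<z_2\}$ is
$$\kappa=E\{\Delta_1I(X_1\le X_2)\,\mathrm{sign}(V_2-V_1)\},$$
the censored concordance of Brown et al. (1974), up to a constant factor.

A point $(u,z)$ divides this mass into six parts. Let $g_1^-(u,z)$, $g_2^-(u,z)$ and $g_3^-(u,z)$ be the masses that $A$ gives to times at most $u$ and to the sets
$$\{z_1<z_2\le z\},\qquad\{z_1\le z<z_2\},\qquad\{z<z_1<z_2\},$$
respectively. Define $g_1^+,g_2^+,g_3^+$ in the same way for times after $u$. Let $g^-$ and $g^+$ be the two triples, and let $\mathbf g$ be the vector of all six. The utility of Xu et al. (2020) is
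$$D=E\big[\{g_2^-(X,V)+g_2^+(X,V)\}^2\big].$$

## 3 The Structure of Valid Utilities

**Theorem 1.** Let $U$ be a valid rank utility of order $m$ on $\mathcal P$. If $m\le3$, then $U=0$. If $m\ge4$, then
$$U(P)=\int w\;A(du,dz_1,dz_2)\,A(du',dz_3,dz_4)\,P(dO_5)\cdots P(dO_m),\tag{3.2}$$
where $w$ depends only on the order of the $m-2$ times, the order of the $m$ predictor values and $\Delta_5,\ldots,\Delta_m$.

Thus four of the subjects must form two Gehan comparisons, and the others can only weight them. At low orders, nonnegativity restricts the weight much further.

**Theorem 2.** (i) The valid rank utilities of order four on $\mathcal P$ are exactly $c\kappa^2$, $c\ge0$.

(ii) For every valid rank utility $U$ of order five on $\mathcal P$, there are symmetric $6\times6$ matrices $\Gamma_0,\Gamma_1$ such that
$$U(P)=E\{\mathbf g(X,V)^T\,\Gamma_\Delta\,\mathbf g(X,V)\}.\tag{3.3}$$
Conversely, (3.3) is valid whenever $\Gamma_0$ and $\Gamma_1$ are nonnegative definite.

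Five subjects have $5!\,2^5=3840$ patterns, and (3.3) leaves at most 42 parameters. In particular, it is necessary to evaluate Gehan statistics at the fifth subject's observation and to average a quadratic form in them.

For a binary predictor the description is exact. Define validity as before, using the laws for which $V\in\{0,1\}$ and $X$ has a density.

**Proposition 1.** For a binary predictor, the valid rank utilities of order five are exactly
$$E\big[q_{\Delta,V}\{g_2^-(X,0),g_2^+(X,0)\}\big],$$
where the four quadratic forms $q_{\delta,i}$ on $\mathbb R^2$ are nonnegative definite.

## 4 Sure Screening Property

The utility $D$ adds the early and late Gehan statistics before squaring, so crossing hazards can cancel. Another member of (3.3) keeps them apart:
$$Q=E\big[\{g_2^-(X,V)\}^2+\{g_2^+(X,V)\}^2\big].$$
Let $Q_k$ be its value for $V=Z_k$. Let $\hat Q_k$ be its value at the empirical law of $n$ independent subjects, and put $\hat{\mathcal M}_{\gamma_n}=\{k:\hat Q_k\ge\gamma_n\}$.

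**Theorem 3.** (i) On $\mathcal P$, $Q\ge D/2$, and $Q=0$ if and only if $P$ is null.

(ii) Suppose that $\min_{k\in\mathcal M_*}Q_k\ge c_0n^{-\alpha}$ for some $c_0>0$ and $0\le\alpha<1$. For $\gamma_n=c_0n^{-\alpha}/4$ and an absolute constant $c_1$,
$$\mathrm{pr}\big[\mathcal M_*\subset\hat{\mathcal M}_{\gamma_n}\subset\{k:Q_k\ge\gamma_n/4\}\big]\ge1-c_1p_n\exp(-c_0n^{1-\alpha}/c_1).$$

Part (i) adapts the argument of Hoeffding (1948), and part (ii) uses standard concentration bounds. By (i), Condition A of Xu et al. (2020) implies the signal condition in (ii). The range of dimensions is $\log p_n=o(n^{1-\alpha})$, compared with their $o(n^{1-2\alpha})$.

Under homogeneous censoring the fifth subject is unnecessary, because the sign covariance of $(X,V)$ already characterizes null laws. The next theorem shows that under heterogeneous censoring it is needed, even by utilities that are not valid.

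**Theorem 4.** For every $\varepsilon>0$ there is $c>0$ with the following property. For every odd $q\ge1$ and every $p>q$, there is a model with $p$ independent uniform predictors in which:

(i) $\mathcal M_*=\{1\}$, $Y$ and $C$ are conditionally independent given $Z_1$, and $\mathrm{pr}(\Delta=0)<\varepsilon$;

(ii) $Q_1\ge c/q$, while $Q_k=0$ for all $k>1$;

(iii) the joint law of the order of $X_1,\ldots,X_4$, the indicators $\Delta_1,\ldots,\Delta_4$ and the values $Z_{1k},\ldots,Z_{4k}$ is the same for all $k=1,\ldots,q+1$.

Take $q$ of order $n^\alpha$, with $0\le\alpha<1$, and $\log p_n=o(n^{1-\alpha})$. By Theorem 3, screening with $\hat Q_k$ then selects exactly $\{1\}$ with probability tending to one. In contrast, every utility that uses four subjects and only the order of their times has the same population value at the active predictor as at $q$ inactive ones.

## 5 Remarks

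Finite order, rank invariance and unrestricted censoring together force the use of Gehan comparisons. Statistics with log-rank or Peto–Prentice weights are not of finite order, so Theorem 1 does not apply to them.

Two limitations remain. For a continuous predictor, we have not determined whether the matrices in (3.3) can always be chosen nonnegative definite. Also, Theorem 4 is an existence result about population utilities. It gives no numerical value for $c$, and we have not studied finite-sample performance numerically.

## Appendix: Proofs

**Paths.** Suppose that the subjects fall into $K$ groups and that $0<X<1$. Reverse time by putting
$$x_i(s)=\mathrm{pr}(X\ge1-s,\ \text{group }i),\qquad a_i(s)=\mathrm{pr}(X\ge1-s,\ \Delta=1,\ \text{group }i).$$
Then $(x,a)$ is a path in $\mathbb R^{2K}$ starting at the origin. For coordinates $e_1,\ldots,e_r$, consider the iterated integral
$$I_{e_1\cdots e_r}(s,t)=\int_{s<s_1<\cdots<s_r<t}de_1(s_1)\cdots de_r(s_r).$$
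Failures have increments $da_i$, and censorings have increments $dx_i-da_i$. Hence the probability of any time-ordered list of $m$ group labels and indicators is a linear combination of iterated integrals of length $m$.

We use the following standard facts (Chen, 1957; Reutenauer, 1993). Iterated integrals are linearly independent as functions of the path, and the product of two is the sum over their shuffles. They therefore span a graded algebra $\mathcal A$. Let $\partial_e$ delete a final letter $e$ and annihilate the other iterated integrals. It is a derivation, and $dF=\sum_e\partial_eF\,de$.

Call a path *horizontal* if $da=x\,dL$, where the controls $x$ and $L$ are arbitrary continuous, piecewise smooth functions and $x(0)=0$. No positivity is required. Call it *regular* if, in addition, all $\dot a_i$ and $\dot x_i-\dot a_i$ are bounded below by positive constants on compact subsets of $(0,1)$. A regular path represents a multiple of a null law.

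Our baseline is $x_i=K^{-1}se^{-\rho(1-s)}$, $L=\rho s$. It represents exponential survival with rate $\rho$ and uniform censoring. Controls whose derivatives are uniformly close to those of the baseline give regular paths. We shall use two observations.

(P1) A polynomial identity among iterated integrals, or their first variations in a fixed direction, that holds on regular paths holds on all horizontal paths. Indeed, interpolate the controls linearly from the baseline with parameter $\epsilon$. The identity is polynomial in $\epsilon$ and holds for small $\epsilon$.

(P2) The values of $x$ and $a$ along a horizontal path can be prescribed freely at finitely many positive times. To change $a_i$ alone, move $x$ to the $i$th unit vector with $L$ fixed, and then change $L$.

Put $dW_{ij}=x_j\,da_i-x_i\,da_j$. This is (2.1) in reversed time, and it vanishes on horizontal paths. A *word* is an iterated integral whose differentials are among the $dx_i$, $da_i$ and $dW_{ij}$. Over $[0,t]$, a word is a homogeneous element of $\mathcal A$, each $dW$ contributing degree two.

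Let $\mathcal B=\mathcal A\otimes\mathcal A$ be generated by the iterated integrals over $[0,s]$ and over $[s,t]$. It contains the words over either interval. Let $\mathcal I\subset\mathcal A$ and $\mathcal N\subset\mathcal B$ be the ideals of elements that vanish on all horizontal paths. They are graded, because dilations preserve horizontality.

**Lemma A1.** Let $\mathcal R$ be a nonnegatively graded commutative real algebra. Let $t_1,\ldots,t_K$ have degree one, and suppose that there are derivations $d_i$ of degree $-1$ with $d_it_j=\delta_{ij}$. Then $t_1$ is not a zero divisor, and the following hold.

(i) If $\sum_it_if_i=0$, then $f_i=\sum_jG_{ij}t_j$ for an antisymmetric $G$.

(ii) If $G$ is antisymmetric and $\sum_jG_{ij}t_j=0$ for all $i$, then $G_{ij}=\sum_lG'_{ijl}t_l$ for an alternating $G'$.

*Proof of Lemma A1.* The derivation $d_i$ descends to $\mathcal R/(t_1,\ldots,t_{i-1})$. Suppose that $t_if=0$ there with $f\ne0$, and let $r$ be maximal with $d_i^rf\neq0$. Applying $d_i^{r+1}$ gives $(r+1)d_i^rf=0$, a contradiction. So $t_1,\ldots,t_K$ is a regular sequence. Its Koszul complex is therefore exact in positive degrees (Matsumura, 1986, Theorem 16.5). Statements (i) and (ii) are exactness in degrees one and two. □

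**Lemma A2.** The ideal $\mathcal I$ is spanned by the words containing a $dW$. The ideal $\mathcal N$ is spanned by products of a word over $[0,s]$ and a word over $[s,t]$, at least one of which contains a $dW$.

*Proof of Lemma A2.* Such words clearly vanish on horizontal paths. For the converse, we use induction on the degree of a homogeneous $F\in\mathcal I$; degree zero is trivial. Extend a horizontal path by changing only $x_i$, or only $L$, and differentiate. This gives
$$\partial_{x_i}F\in\mathcal I,\qquad\sum_ix_i\,\partial_{a_i}F\in\mathcal I.\tag{A1}$$
Apply Lemma A1(i) in $\mathcal A/\mathcal I$ with $d_i=\partial_{x_i}$. We obtain $\partial_{a_i}F=\sum_jG_{ij}x_j+F_i$, with $G$ antisymmetric and $F_i\in\mathcal I$ of lower degree than $F$. Hence
$$dF=\sum_{i<j}G_{ij}\,dW_{ij}+\sum_iF_i\,da_i+\sum_i\partial_{x_i}F\,dx_i.$$
Integration and the induction hypothesis prove the first claim.

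For $F\in\mathcal N$, apply the same argument to the endpoint $t$, working in $\mathcal B/\mathcal N$, and integrate from $s$ to $t$. The initial value $F(s,s)$ belongs to $\mathcal I$ and is covered by the first claim. □

**Lemma A3.** Let $F\in\mathcal A$ be homogeneous, nonnegative on the paths of all laws and zero on those of null laws. Then $F$ is a linear combination of words containing exactly two $dW$.

*Proof of Lemma A3.* Each regular path is a local minimum of $F$ under smooth perturbations of $\dot a$ with compact support in $(0,1)$. By (P1), $F\in\mathcal I$, and these first variations vanish at every horizontal path.

Use Lemma A2 and single out one $dW$ in each word. This gives
$$F=\sum_{i<j}\int_0^1G_{ij}(s,1)\,dW_{ij}(s)$$
with $G$ an antisymmetric matrix over $\mathcal B$. At a horizontal path $dW=0$, so adding $\epsilon\zeta$ to $\dot a$ has first variation $\sum_{i,j}\int G_{ij}x_j\zeta_i\,ds$. Therefore $\sum_jG_{ij}x_j(s)\in\mathcal N$ for every $i$.

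Define $d_i$ on $\mathcal B$ as follows. At time $s$, insert a segment of length $\epsilon$ in direction $x_i$, followed by its reversal. Move the cut point to the tip of this excursion, and differentiate at $\epsilon=0$. The result is a derivation of degree $-1$ that preserves $\mathcal N$ and satisfies $d_ix_j(s)=\delta_{ij}$.

Lemma A1(ii) now gives $G_{ij}=\sum_lG'_{ijl}x_l(s)+G''_{ij}$, with $G'$ alternating and $G''_{ij}\in\mathcal N$. The first part contributes $\sum_{i,j,l}G'_{ijl}x_lx_j\,da_i=0$. By Lemma A2, the second part contributes words with at least two $dW$. Any $dW$ beyond two can be expanded in the $dx_i$ and $da_i$ by shuffling. □

*Proof of Theorem 1.* Take $K=m$ ordered intervals as groups. Within each interval, let $V$ be uniform and independent of $(X,\Delta)$. On these laws $U$ is an element $F\in\mathcal A$ of degree $m$, to which Lemma A3 applies. Two $dW$ already have degree four, so $F=0$ if $m\le3$.

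Let $F^*$ be the part of $F$ that is linear in each of the $m$ groups. It records the value of the symmetrized kernel on every pattern. Thus, for any $P\in\mathcal P$,
$$U(P)=\int_{z_1<\cdots<z_m}F^*(P_{z_1},\ldots,P_{z_m})\prod_{i=1}^m\mathrm{pr}(V\in dz_i),$$
where $P_z$ is the law of $(X,\Delta)$ given $V=z$.

Each word is homogeneous in each group separately. Hence $F^*$ is a combination of words with two $dW$ in which each group occurs once. Substituting such a word in the last display gives a term of the form (3.2). □

*Proof of Theorem 2.* The converse statements are immediate. We treat order five and obtain order four along the way.

*Step 1: the second variation.* Write $\bar N(u,dz)=N([u,\infty),dz)$. For $u<u'$, put
$$(m_1,\ldots,m_6)=\{R(0,\cdot),R(u,\cdot),R(u',\cdot),\bar N(0,\cdot),\bar N(u,\cdot),\bar N(u',\cdot)\}.$$
By Theorem 1,
$$U=\int_{u<u'}\sum_{j=1}^6w_j(z_1,\ldots,z_5)\,A(du,dz_1,dz_2)A(du',dz_3,dz_4)\,m_j(dz_5).\tag{A2}$$
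The $w_j$ depend only on the order of their arguments. We may take them antisymmetric in $(z_1,z_2)$ and in $(z_3,z_4)$.

Consider a regular null law whose groups are intervals partitioning $(0,1)$, with $V$ uniform within each. Replace $N$ by $N+\epsilon M$, keeping $R$ fixed. Here $M$ has a bounded density and is supported in a compact subinterval of times in $(0,1)$. Dividing (A2) by $\epsilon^2$ and letting $\epsilon\to0$ shows that $H(M)\ge0$, where $H(M)$ is (A2) with $A$ replaced by
$$M(du,dz_1)R(u,dz_2)-M(du,dz_2)R(u,dz_1).$$
By continuity, $H(M)\ge0$ also when the mass of one interval is reduced to zero. We call such an interval a gap. Below we use
$$M=\phi(u)\,du\,\eta(dz)+\phi'(u)\,du\,\eta'(dz),$$
where the signed measures $\eta$ and $\eta'$ have total mass zero.

*Step 2: the order of the predictor values.* Let $\eta$ and $\eta'$ be supported in a gap. Let $\phi$ and $\phi'$ be probability densities that shrink to $u$ and $u'$, where $u<u'$. For $z_1,z_3$ in the gap and the other arguments outside it, $w_j$ is a function of the other arguments plus $J_j(z_2,z_4,z_5)I(z_1<z_3)$.

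We have $\iint I(z_1<z_3)\eta(dz_1)\eta(dz_3)=0$, and likewise for $\eta'$. Hence $H(M)$ tends to
$$4\iint I(z_1<z_3)\,\eta(dz_1)\eta'(dz_3)\times\sum_j\int J_j\,m_2(dz_2)m_3(dz_4)m_j(dz_5).$$
The first factor can have either sign, so the sum is zero.

By (P1) and (P2), the sum is zero for arbitrary step measures $m_1,\ldots,m_6$. Its six terms have different degrees in these measures, so they vanish separately. Extract the coefficients of products of masses of distinct intervals. For every position of the gap, we find that

- $J_j=0$ for $j=1,4,5,6$;
- $J_2$ is antisymmetric in $(z_2,z_5)$;
- $J_3$ is antisymmetric in $(z_4,z_5)$.

Call a kernel *split* if it depends only on the order of $(z_1,z_2,z_5)$ and the order of $(z_3,z_4,z_5)$. If $J_j=0$, antisymmetry shows that $w_j$ is unchanged when adjacent members of different pairs are interchanged. Hence $w_1,w_4,w_5,w_6$ are split.

At order four there is one kernel and no fifth subject. The same argument makes that kernel a multiple of $\mathrm{sign}(z_2-z_1)\mathrm{sign}(z_4-z_3)$. Then $U=c\kappa^2$, which proves (i).

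To treat $w_2$, note that
$$\int f(z_1,z_2,z_5)\,A(du,dz_1,dz_2)R(u,dz_5)=0\quad\text{for every alternating }f.\tag{A3}$$
This holds because in each term two arguments are integrated against the same measure.

Fix $y_1<y_2<y_3$. Let $f_1,f_2,f_3$ be the functions of $z_3<z_4$ obtained from $w_2$ by setting $(z_1,z_2,z_5)$ equal to $(y_2,y_3,y_1)$, $(y_3,y_1,y_2)$ and $(y_1,y_2,y_3)$, respectively. By (A3), subtracting one common function from all three leaves $U$ unchanged. The condition on $J_2$ says that, whenever $\{i,j,l\}=\{1,2,3\}$, the difference $f_i-f_j$ does not change as $z_3$ or $z_4$ crosses $y_l$.

Expand the $f_i$ in the basis
$$I(z_3<y_r,\ z_4<y_{r'}),\qquad1\le r\le r'\le4,\quad y_4=\infty.$$
A basis function that involves $y_l$ has the same coefficient in $f_i$ and $f_j$. For each nonconstant basis function, subtract this common coefficient from all three expansions. If the function involves two of $y_1,y_2,y_3$, it disappears. If it involves only $y_l$, it survives only in $f_l$. Each $f_l$ now involves only $y_l$, which is the value of $z_5$. Thus $w_2$ may be taken to be split. The same holds for $w_3$, with the two pairs exchanged.

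Let $g(du,z)$ be the measure in time whose distribution function is $g^-(u,z)$. We have shown that, for some $3\times3$ matrices $B_j$,
$$U=\int_{u<u'}\sum_{j=1}^6g(du,z)^TB_j\,g(du',z)\,m_j(dz).\tag{A4}$$

*Step 3: the order of the times.* Now let $\eta$ and $\eta'$ have arbitrary support. Let $\phi$ and $\phi'$ have integral zero, with $\iint_{v<v'}\phi(v)\phi'(v')\,dv\,dv'=1$. Shrink both to the same time $u$, using a common rescaling that preserves integrals. Then $H(M)$ tends to $\beta(\eta,\eta')-\beta(\eta',\eta)$, where
$$\beta(\eta,\eta')=\sum_j\int g_\eta(z)^TB_j\,g_{\eta'}(z)\,m_j(dz).$$
Here $m_2=m_3$ and $m_5=m_6$. The triple $g_\eta(z)$ consists of the masses given to the three sets of Section 2 by $\eta(dz_1)R(u,dz_2)-\eta(dz_2)R(u,dz_1)$. Changing the sign of $\eta'$ shows that $\beta$ is symmetric.

By (P1) and (P2), we may take $R(u,\cdot)$ to be Lebesgue measure and $m_1,m_4,m_5$ to be arbitrary step measures. Put $f(z)=\eta((0,z])$. Direct integration gives
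$$g_\eta(z)=\Big\{2\int_0^zf-zf(z),\ \ f(z),\ \ 2\int_z^1f-(1-z)f(z)\Big\}.$$
For fixed $z$, this takes every value in $\mathbb R^3$ as $\eta$ varies. Hence $B_1$, $B_4$ and $B_5+B_6$ are symmetric. Moreover, the antisymmetric part $\Omega$ of $B_2+B_3$ satisfies $\int_0^1g_\eta^T\Omega\,g_{\eta'}\,dz=0$.

Use the coordinates $\chi=g_1+g_2+g_3$, $S=g_2$ and $T=g_1-g_3$, so that
$$\chi=2\int f,\qquad S=f(z),\qquad T=2\int\mathrm{sign}(z-v)f(v)\,dv+(1-2z)f(z).$$
With primes referring to $\eta'$, we obtain $\int(\chi S'-\chi'S)\,dz=0$ and
$$\int(ST'-S'T)\,dz=4\iint\mathrm{sign}(z-v)f(z)f'(v)\,dz\,dv,$$
$$\int(\chi T'-\chi'T)\,dz=6\Big\{\int f\int(1-2v)f'(v)\,dv-\int f'\int(1-2v)f(v)\,dv\Big\}.$$
Taking $f$ and $f'$ with integral zero shows that $\Omega_{ST}=0$. The last display then gives $\Omega_{\chi T}=0$.

The combination $\chi-2S=g_1-g_2+g_3$ corresponds to an alternating function of $(z_1,z_2,z)$. By (A3), adding a multiple of $(\chi-2S)(du)\,\chi(du')$ to the $B_2$ term does not change $U$. This removes $\Omega_{\chi S}$, so $B_2+B_3$ may also be taken symmetric.

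Finally, put
$$B^{(0)}=B_1+\Delta B_4,\qquad B^{(1)}=B^{(0)}+B_2+\Delta B_5,\qquad B^{(2)}=B^{(1)}+B_3+\Delta B_6.$$
These are the coefficients in (A4) when the fifth subject leaves before, between and after the times $u<u'$. Since $B^{(0)}$ and $B^{(2)}$ are symmetric, (A4) equals
$$E\big\{\tfrac12(g^+)^TB^{(0)}g^++(g^-)^TB^{(1)}g^++\tfrac12(g^-)^TB^{(2)}g^-\big\},$$
with $g^\pm$ evaluated at $(X,V)$. This is (3.3). □

*Proof of Proposition 1.* Sufficiency is clear. For necessity, apply Lemma A3 with $K=2$. There is only one $dW$, up to sign. Each word consists of two copies of it and one ordinary differential, in one of three orders. This gives the stated form.

Take the null law with exponential survival of rate $\rho$, uniform censoring and $\mathrm{pr}(V=1)=\pi$. Perturb the failure density of one group by $\epsilon$ times two bumps, near times 0 and 1, keeping $R$ fixed. Scale the bumps to contribute $\epsilon v_1$ and $\epsilon v_2$ to the Gehan statistic. Divide the utility by $\epsilon^2$, let $\epsilon\to0$, and then move the bumps to the endpoints. We obtain
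$$\sum_{\delta,i}\mathrm{pr}(\Delta=\delta,V=i)\,q_{\delta,i}(v_1,v_2)\ge0.$$
Letting $\pi$ tend to 0 or 1, and $\rho$ to 0 or $\infty$, isolates each form. □

*Proof of Theorem 3.* For (i), the inequality is elementary, and a null law has $A=0$. For the converse, take $V$ uniform. Let $\nu(u,z)$ and $r(u,z)$ be the densities of $N$ and $R(u,\cdot)$, and let $\bar\nu(u)$ and $\bar r(u)$ be their integrals over $z$. Then
$$g_2^-(u,z)=\int_0^u\!\!\int_0^z\psi,\qquad\psi=\bar r\nu-\bar\nu r,\qquad\int_0^1\psi(u,z)\,dz=0.$$

If $Q=0$, then $g_2^-=0$ almost everywhere on $\{\nu>0\}$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Apply this in $u$ and then in $z$, using Fubini's theorem. It follows that $\psi=0$ almost everywhere on $\{\nu>0\}$. Elsewhere $\psi\le0$. Since $\psi$ integrates to zero in $z$, it vanishes almost everywhere. So $P$ is null, with $\lambda=\bar\nu/\bar r$.

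For (ii), let $\delta_n$ be the largest error of the empirical law of $(X,\Delta,Z_k)$ over products of intervals. These sets form a class of fixed Vapnik–Chervonenkis dimension. Hence $\mathrm{pr}(\delta_n>\epsilon)\le c_2e^{-n\epsilon^2/c_2}$ for an absolute constant $c_2$ (van der Vaart & Wellner, 1996, Section 2.14).

The kernel of $g_2^-(u,z)$ is
$$\Delta_1I(X_1\le X_2,X_1\le u)\{I(V_1\le z)-I(V_2\le z)\}.$$
In either subject it is a difference of indicators of two such sets. Its empirical mean therefore has error at most $4\delta_n$, uniformly in $(u,z)$. The same is true for $g_2^+$.

Let $\tilde Q_k$ be the sample mean of the true $(g_2^-)^2+(g_2^+)^2$, a variable with values in $[0,1]$. The triangle inequality gives $|\hat Q_k^{1/2}-\tilde Q_k^{1/2}|\le6\delta_n$. The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $v'$ is at least $(v^{1/2}-v'^{1/2})^2$. Thus the bound of Hoeffding (1963, Theorem 1) gives
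$$\mathrm{pr}(|\tilde Q_k^{1/2}-Q_k^{1/2}|>\epsilon)\le2e^{-n\epsilon^2}.$$
A union bound now gives $\max_k|\hat Q_k^{1/2}-Q_k^{1/2}|\le\gamma_n^{1/2}/2$ with the stated probability. This event implies both inclusions. □

To prove Theorem 4, we need one more lemma. Its proof uses the covector calculation familiar from the study of singular curves in sub-Riemannian geometry (Montgomery, 2002).

**Lemma A4.** For every $\varepsilon>0$ there are two laws $P^0$ and $P^*$ of $(X,\Delta,\xi)$, with $0<X<1$ and a binary label $\xi$, such that:

(i) $P^0$ is null and $P^*$ is not;

(ii) both have $\mathrm{pr}(\xi=1)=1/2$ and the same law of $(X,\Delta)$, with $\mathrm{pr}(\Delta=0)<\varepsilon$;

(iii) both give the same law to the time-ordered list of labels and indicators of four subjects;

(iv) in each group, the failure hazard is positive and bounded, and $1-u$ times the censoring hazard lies in $(3/4,5/4)$.

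*Proof of Lemma A4.* Write $(x,a)$ for the coordinates of group 1 and $(y,b)$ for the totals over both groups. Horizontal paths still satisfy $d(a,b)=(x,y)\,dL$, and $dW=y\,da-x\,db$. Fix a baseline with $\rho>1/\varepsilon$. Its censoring rate is below $1/\rho$, and its censoring hazard is $1/(1-u)$.

*Choice of $P^0$.* Call a horizontal path *generic* if every element of $\mathcal A$ of degree at most three that vanishes on all its initial segments belongs to $\mathcal I$. To construct one, choose a basis $F_1,\ldots,F_r$ of the elements of degree at most three, modulo $\mathcal I$. There are $r$ horizontal paths at which the $F_i$ have a nonsingular matrix of values.

Traverse each of these paths forwards and then backwards. A retraced segment does not affect iterated integrals, so the resulting horizontal path has times $s_j$ with $\det\{F_i(0,s_j)\}\ne0$. Interpolate its controls linearly with those of the baseline. The determinant is a nonzero polynomial in the interpolation parameter, so generic paths exist arbitrarily near the baseline.

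Rescale $(x,a)$ and $(y,b)$ separately so that $x(1)=1/2$ and $y(1)=1$. This preserves genericity. A generic path close enough to the baseline defines a null law $P^0$ that satisfies (iv) and has censoring rate below $\varepsilon$.

*A surjective derivative.* Work in the free associative algebra on $\mathsf x,\mathsf y,\mathsf a,\mathsf b$, truncated above degree four. Let $\sigma(s)$ be the generating series of the iterated integrals over $[0,s]$. By Chen (1957), $\sigma(s)$ is the exponential of a Lie element. Let $\mathfrak k$ be the Lie ideal generated by $\mathsf x$ and $\mathsf a$.

Add smooth functions $\theta=(\theta_1,\theta_2)$, compactly supported in $(0,1)$, to $(\dot x,\dot a)$. Put
$$\Psi(\theta)=\log\{\sigma_\theta(1)\sigma(1)^{-1}\}.$$
Since $(y,b)$ is unchanged, $\Psi(\theta)$ vanishes on setting $\mathsf x=\mathsf a=0$, and so belongs to $\mathfrak k$. Its derivative at zero is
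$$\theta\mapsto\int_0^1\sigma(s)\{\theta_1(s)\mathsf x+\theta_2(s)\mathsf a\}\sigma(s)^{-1}\,ds.$$
We claim that this map is onto $\mathfrak k$.

Suppose that a linear functional $\ell$ on $\mathfrak k$ annihilates its range. For $v\in\mathfrak k$, define
$$F_v=\ell(\sigma v\sigma^{-1})=\sum_{e_1,\ldots,e_r}\ell([e_1,[\cdots[e_r,v]]])\,I_{e_1\cdots e_r},$$
so that $\partial_eF_v=F_{[e,v]}$. Both $F_{\mathsf x}$ and $F_{\mathsf a}$ vanish along the generic path, so they belong to $\mathcal I$. In particular, $\ell(\mathsf x)=\ell(\mathsf a)=0$.

For $e\in\{\mathsf x,\mathsf a\}$, (A1) shows that $\mathcal I$ contains
$$F_{[\mathsf x,e]},\qquad F_{[\mathsf y,e]},\qquad xF_{[\mathsf a,e]}+yF_{[\mathsf b,e]}.$$
It contains $F_{[\mathsf a,e]}$ too, because $[\mathsf a,\mathsf a]=0$ and $[\mathsf a,\mathsf x]=-[\mathsf x,\mathsf a]$. By Lemma A1, $y$ is not a zero divisor modulo $\mathcal I$, so $F_{[\mathsf b,e]}\in\mathcal I$.

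Thus $F_v\in\mathcal I$ for every $v\in\mathfrak k$ of degree two. Such an $F_v$ has degree at most two, so Lemma A2 gives
$$F_v=c_vW=c_v(I_{ya}-I_{xb}).$$
Put $v_0=[\mathsf y,\mathsf a]$. Comparing the coefficients of $I_{ya}$ and $I_{ay}$ and using the Jacobi identity gives $c_v=\ell([v_0,v])$. In particular, $c_{v_0}=0$ and $F_{v_0}=0$.

Hence $\ell([e_1,[e_2,v_0]])=0$ for all letters $e_1,e_2$. By the Jacobi identity, $\ell([v,v_0])=0$, so $c_v=0$ for every $v$ of degree two. Therefore $\ell$ annihilates all iterated brackets ending in $\mathsf x$ or $\mathsf a$. These span $\mathfrak k$, which proves the claim.

*Choice of $P^*$.* Since $\mathfrak k$ has finite dimension, the kernel of the derivative contains a direction $(0,\zeta)$ with $\zeta\neq0$. Choose a finite-dimensional space of perturbations that contains this direction and on which the derivative is onto. The implicit function theorem gives a curve
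$$\theta(\epsilon)=\epsilon(0,\zeta)+O(\epsilon^2),\qquad\Psi\{\theta(\epsilon)\}=0.$$
All iterated integrals of length at most four are constant along it. This gives (ii) and (iii). Along the curve $\dot W=\epsilon y\zeta+O(\epsilon^2)$, so for small $\epsilon\ne0$ the path is not horizontal. For small $\epsilon$ it also represents a law that satisfies (iv). Take this law as $P^*$. □

*Proof of Theorem 4.* Put $\xi_k=I(Z_k\le1/2)$, and let $\xi_0$ be the majority of $\xi_2,\ldots,\xi_{q+1}$. For $2\le k\le q+1$,
$$\mathrm{pr}(\xi_k=\xi_0\mid\xi_0)=\frac{1+t}2,\qquad t=\binom{q-1}{(q-1)/2}2^{1-q}\ge(2q)^{-1/2}.$$
Let $P_t^*$ and $P_t^0$ be obtained from the laws in Lemma A4 by flipping the label independently with probability $(1-t)/2$. Flipping multiplies $W$ by $t$ and preserves (ii) and (iii) of that lemma. It preserves (iv) as well, because the new hazards are weighted averages of the old ones.

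Let $\lambda^*(u\mid i)$ and $\mu^*(u\mid i)$ be the failure and censoring hazards under $P_t^*$. Let $\mu^0(u\mid j)$ be the censoring hazard under $P^0$, and let $\lambda$ and $\mu$ be the common pooled hazards. Given $Z$, generate $Y$ and $C$ independently, with respective hazards
$$\lambda^*(u\mid\xi_1),\qquad\mu^*(u\mid\xi_1)+\mu^0(u\mid\xi_0)-\mu(u)\qquad(0<u<1).$$
The second exceeds $1/\{4(1-u)\}$, so $C<1$. After time 1, give $Y$ unit hazard.

Write $r^*$, $r^0$ and $\bar r$ for the probabilities of being at risk under $P_t^*$, $P^0$ and the pooled law. Both groups of $P^0$ have failure hazard $\lambda$. Therefore
$$\mathrm{pr}(X\ge u\mid\xi_1=i,\xi_0=j)=r^*(u\mid i)\,r^0(u\mid j)/\bar r(u),$$
and the conditional failure density is this quantity times $\lambda^*(u\mid i)$.

Averaging over $j$ shows that $(X,\Delta,\xi_1)$ has law $P_t^*$. Averaging over $i$ shows that $(X,\Delta,\xi_0)$ has law $P^0$. Hence $(X,\Delta,\xi_k)$ has law $P_t^0$ for $2\le k\le q+1$. Given $\xi_k$, the predictor $Z_k$ is uniform on a half interval and independent of $(X,\Delta)$. This proves (iii), and (i) follows from the construction.

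Every predictor other than the first has a null law, so $Q_k=0$ for $k>1$. Let $W^-(u)$ and $W^+(u)$ be the Gehan statistics of $P^*$ before and after time $u$. For the first predictor,
$$g_2^\pm(u,z)=2t\min(z,1-z)\,W^\pm(u).$$
The variable $2\min(Z_1,1-Z_1)$ is uniform and independent of $X$. Thus
$$Q_1=\frac{t^2}{3}E\{W^-(X)^2+W^+(X)^2\}.$$
The expectation does not depend on $q$. It is positive, because $W^-$ is continuous and not identically zero and $X$ has a positive density on $(0,1)$. Since $t^2\ge1/(2q)$, this proves (ii). □
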